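# How accurate must the centers be in an analytic center cutting plane method?

Claude

*Autonomous unpublished manuscript*

Basescu and Mitchell proved a fully polynomial bound for the analytic center cutting plane method with central conic cuts. Their query points have complementarity error at most $\theta/\sqrt n$ in operator norm, where $n$ is the total barrier parameter. We determine how far this requirement can be relaxed. Suppose that the target set in $\mathbb R^m$ contains a ball of radius $\varepsilon$, that the starting set lies within distance $D$ of its center, and let $R=1+D/\varepsilon$. A fixed tolerance of order $1/(R\sqrt{m\ln R})$ still gives a fully polynomial bound. For every large $R$, and all $m$ large in terms of $R$, a tolerance of order $\ln^6R/(R\sqrt m)$ permits $\exp(m/R^2)$ oracle calls. The example has linear cuts, a starting set with $O_R(m)$ constraints, and an unfavorable choice among the admissible query points. We also show that with tolerance $0.9$ the method can run forever from a cube in dimension four. In dimension at most three it terminates for every fixed tolerance below one, provided the cuts have bounded barrier parameters.

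Key words: cutting plane, analytic center, conic programming, wide neighborhood, lower bound

MSC2000 Subject Classification: Primary: 90C51, 90C25; Secondary: 90C60

---

## 1. Introduction

Our subject is the following task:

"Find a point of a convex set $\Gamma\subset\mathbb R^m$, using an oracle that separates outside points from $\Gamma$."

The analytic center cutting plane method keeps an outer approximation of $\Gamma$, queries an approximate center of it, and adds the cuts returned. Basescu and Mitchell [4] allow cuts from arbitrary self-scaled cones. Their Definition 5.1 accepts a primal-dual pair $(x,s)$ when

$$\|I-H(x)^{-1/2}H(s)^{-1/2}\|\le\delta,\qquad \delta=\theta/\sqrt n. \tag{1}$$

Here $H$ is the Hessian of the barrier, $n$ is its parameter, and $\theta<1$. For linear constraints, (1) reads $\max_i|1-x_is_i|\le\delta$. Starting from a box of radius $O(\sqrt m)$, they obtain the bound $O^*(m^2P^3\Theta^3/(\varepsilon^2\Lambda^2))$ on the number of cuts. The quantities $P$, $\Theta$ and $\Lambda$ measure the dimension, barrier parameter and conditioning of the cuts.

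The tolerance in (1) tightens with every cut, whereas interior point methods for optimization work in neighborhoods of constant width. It is natural to ask how much of this accuracy the cutting plane method needs. With $R$ as in the abstract, we prove the following.

* **A sufficient tolerance.** If $\delta\le(800mR^2\ln R)^{-1/2}$, the method makes $O(\Theta mR^2\ln R+\vartheta_0\ln R)$ calls, where $\vartheta_0$ is the parameter of the starting barrier (Theorem 6.1).
* **A matching lower bound.** Let $R$ be large and $m$ large in terms of $R$. With $\delta=C\ln^6R/(R\sqrt m)$ the method can make $\exp(m/R^2)$ calls, although $\Theta=2$ and $\vartheta_0=O_R(m)$ (Theorem 7.1). This is the main result.
* **The exponent in (1).** In the same regime, tolerance $\theta n^{-\gamma}$ with $\gamma<1/2$ leads to $(R\sqrt m)^{1/\gamma}$ calls in the worst case, up to powers of $\ln R$ (Corollary 7.1). Hence $1/2$ is the smallest exponent that keeps the count linear in $m$ for fixed $R$.
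* **A critical dimension.** With $\delta=0.9$, the method can run forever from a cube when $m\ge4$. When $m\le3$ and $\Theta<\infty$, it terminates for every fixed $\delta<1$ (Theorems 8.1 and 8.2).

The lower bounds exhibit runs in which every query passes the test (1). They limit what this test can guarantee, and do not claim that a particular Newton scheme selects these points. The starting set in Theorem 7.1 is more general than the box of [4].

*Section 2* reviews earlier work, and *Sections 3–5* set up the barriers, the centers and the algorithm. *Section 6* proves the upper bound. The exponential example is built in *Section 7*, and constant tolerances are treated in *Section 8*.

## 2. Previous Work

Atkinson and Vaidya [2] obtained a polynomial analytic center method that may drop cuts. For methods that keep all cuts, fully polynomial bounds are due to Nesterov [13] and to Goffin, Luo and Ye [7]. Ye [15] treated multiple cuts, Oskoorouchi and Goffin [14] semidefinite cuts, and [4] general self-scaled cuts. These analyses keep the queries within bounded local distance of the exact center, which corresponds to the scale $n^{-1/2}$ in (1). Our upper bound adapts their comparison of a potential with a determinant.

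Wide neighborhoods are standard in path following [12], and the column generation method of Gondzio, González-Brevis and Munari [8] queries points from such a neighborhood. That method also controls an optimality gap, so our examples do not apply to it. The lower bounds of Allamigeon, Benchimol, Gaubert and Joswig [1] concern path following. We know of no published lower bound on the centering accuracy needed by the method of [4].

Two ideas used below have precedents. Zimmert, Agarwal and Kale [16] move a log-barrier minimizer through prescribed points by inserting auxiliary rounds in an online learning problem, and our steering cuts play a similar role. Parametrizing a convex surface by a point plus its normal, as in Theorem 8.2, goes back to Dudley [5].

## 3. Preliminaries on self-scaled barriers

A self-scaled cone $K$ is the cone of squares of a Euclidean Jordan algebra, and any interior point $e$ can serve as the identity [6]. By Hauser and Güler [9], its self-scaled barriers are, up to additive constants,

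$$-\ln\det s:=-\sum_l c_l\ln\lambda_l(s).$$

The $\lambda_l$ are the eigenvalues, and the weights $c_l\ge1$ are constant on each simple summand. Put $\operatorname{tr}s=\sum_lc_l\lambda_l(s)$ and $\langle u,v\rangle=\operatorname{tr}(u\circ v)$. The barrier parameter is $\operatorname{tr}e$, the gradient is $-s^{-1}$, and the Hessian is $Q(s)^{-1}$, where $Q$ is the quadratic representation.

We use these facts from [6], for $u,v\in\operatorname{int}K$.

* $Q(u)$ is a self-adjoint automorphism of $K$, and $Q(u)^{1/2}=Q(u^{1/2})$.
* $Q(Q(u)v)=Q(u)Q(v)Q(u)$ and $\ln\det Q(u^{1/2})v=\ln\det u+\ln\det v$.
* The eigenvalues of $Q(u)$ are products of two eigenvalues of $u$, and they include every $\lambda_l(u)^2$.

We write $|\cdot|$ for the Euclidean norm and $B(y,r)$ for a closed ball.

## 4. Approximate analytic centers

Let $s(\cdot)$ be affine, and let $\Omega=\{y:s(y)\in K\}$ be bounded and have a strictly feasible point. Let $\Phi(y)=-\ln\det s(y)$, and let $n$ be the barrier parameter. The minimizer of $\Phi$ is the *exact center*. The *gap* of $y$ is $\Phi(y)-\min\Phi$.

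**Definition 4.1** *A strictly feasible point $y$ is a $\delta$-center if there is a multiplier $x\in\operatorname{int}K$ such that $\langle x,s(\cdot)\rangle$ is constant and*

$$\|I-Q(x^{1/2})Q(s(y)^{1/2})\|\le\delta.$$

This is (1) with a free tolerance. We call the gradient of $\langle x,s(\cdot)\rangle$ the *residual* of $x$, so the first condition says that the residual vanishes. The second condition can be checked block by block, and a block with $x=s^{-1}$ has error zero. The exact center is a $0$-center.

**Lemma 4.1** *Let $y$ be a $\delta$-center with $\delta<1$. Then*

$$\langle s(y)^{-1},s(y')\rangle\le\frac{1+\delta}{1-\delta}\,n\quad\text{for all }y'\in\Omega. \tag{2}$$

*If $\delta\le1/2$, the gap of $y$ is at most $\delta^2n$.*

Proof. Put $s=s(y)$, $w=Q(s^{1/2})x$ and $v=Q(s^{-1/2})s(y')$. The operator $T=Q(x^{1/2})Q(s^{1/2})$ has singular values in $[1-\delta,1+\delta]$, and $T^*T=Q(w)$. So the eigenvalues of $w$ lie in the same interval. Also

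$$\langle w,v\rangle=\langle x,s(y')\rangle=\langle x,s\rangle=\operatorname{tr}w.$$

Thus $(1-\delta)\operatorname{tr}v\le(1+\delta)n$, which is (2).

Now let $y'$ be the exact center. Applying $\ln t\le t-1$ to the eigenvalues of $Q(w^{1/2})v$ gives $\ln\det v+\ln\det w\le\langle w,v\rangle-n$. The gap equals $\ln\det v$, so it is at most $\operatorname{tr}w-n-\ln\det w$. Finally, $t-\ln(1+t)\le t^2$ for $|t|\le1/2$. □

## 5. The Algorithm

The starting set $\Omega_0=\{y:s_0(y)\in K_0\}$ is as in Section 4. After a translation, we assume

$$B(0,\varepsilon)\subseteq\Gamma\subseteq\Omega_0\subseteq B(0,D),\qquad R=1+D/\varepsilon\ge2.$$

Call $i\ge1$ queries a strictly feasible point $y_i$ of $\Omega_{i-1}$. If $y_i\notin\Gamma$, the oracle returns a cut

$$s_i(y):=A_i^*(y_i-y)\in K_i$$

that is valid on $\Gamma$, with $A_i$ injective and $K_i$ self-scaled. Adding it to $\Omega_{i-1}$ gives $\Omega_i$. A *run* is a sequence of such unsuccessful calls. The barrier of $K_i$ has parameter $\vartheta_i$, with $\vartheta_i\le\Theta$ for $i\ge1$. We put $n_k=\vartheta_0+\dots+\vartheta_k$.

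Since $A_i^*$ is onto, the origin is strictly feasible for every cut. It is also strictly feasible for $\Omega_0$, being an interior point. Define

$$\tilde s_i(y)=Q(s_i(0)^{-1/2})s_i(y),\qquad F_i(y)=-\ln\det\tilde s_i(y),\qquad \ell_i(y)=\frac{\operatorname{tr}\tilde s_i(y)}{\vartheta_i}=1-g_i\cdot y.$$

The barrier of $\Omega_k$ is $\Phi_k=F_0+\dots+F_k$, and $\Phi_k(0)=0$. We have $\ell_i\ge0$ on $\Omega_i$, so $|g_i|\le1/\varepsilon$. For $i\ge1$ we also have $\ell_i(y_i)=0$.

**Lemma 5.1** *At every strictly feasible point $y$ of $\Omega_i$, and for every $h$,*

$$F_i(y)\ge-\vartheta_i\ln\ell_i(y)\ge-\vartheta_i\ln R,\qquad F_i''(y)[h,h]\ge\frac{\vartheta_i(g_i\cdot h)^2}{R^2},\qquad\langle s_i(y)^{-1},s_i(0)\rangle\ge\frac{\vartheta_i}{\ell_i(y)}.$$

Proof. The origin is a convex combination of $y$, with weight $1/R$, and of $-\varepsilon y/D\in\Gamma$. Hence the eigenvalues of $\tilde s_i(y)$ are at most $R$. The first and third claims follow from the inequalities between arithmetic, geometric and harmonic means.

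Let $\dot s$ be the derivative of $\tilde s_i$ along $h$. Then

$$F_i''(y)[h,h]=\langle\dot s,Q(\tilde s_i(y))^{-1}\dot s\rangle\ge\frac{\langle\dot s,\dot s\rangle}{R^2}\ge\frac{(\operatorname{tr}\dot s)^2}{\vartheta_iR^2},$$

which is the second claim. □

## 6. Potentials and complexity

The next lemma limits the number of well centered queries in terms of the remaining constraints. Both the upper bound and the exponential example depend on it.

**Lemma 6.1** *Consider a run of $k$ calls, a number $\eta>0$ and a nonempty set $J\subseteq\{1,\dots,k\}$. Suppose that for each $i\in J$ we have $\vartheta_i\le\eta$, and $y_i$ has gap at most $\eta$ for $\Phi_{i-1}$. Put $n_J=\sum_{i\in J}\vartheta_i$ and $u=n_J/(m\eta)$. Then*

$$n_J\ln\frac{u}{12R^2\ln(1+u)}\le2(n_k-n_J)\ln R. \tag{3}$$

Proof. Let $\bar y_i$ be the exact center of $\Omega_i$, and let $\mu_i=\Phi_i(\bar y_i)\le0$. Lemma 5.1 gives $\mu_0\ge-\vartheta_0\ln R$ and $\mu_i\ge\mu_{i-1}-\vartheta_i\ln R$. We improve the second estimate for $i\in J$. Set

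$$G_i=\sum_{j\in J,\ j<i}\vartheta_jg_jg_j^T,\qquad M_i=\frac{\eta}{\varepsilon^2}I+G_i,\qquad\omega_i^2=g_i^TM_i^{-1}g_i.$$

By Lemma 5.1, $\Phi_{i-1}(y)-\mu_{i-1}\ge\|y-\bar y_{i-1}\|_{G_i}^2/(2R^2)$. Apply this to $y_i$ and to $\bar y_i$, and write $\Delta=\Phi_{i-1}(\bar y_i)-\mu_{i-1}\ge0$. Since $|y_i-\bar y_i|\le2R\varepsilon$, we obtain

$$\|y_i-\bar y_i\|_{M_i}^2\le4R^2\eta+4R^2(\eta+\Delta)=8R^2\eta\left(1+\frac{\Delta}{2\eta}\right).$$

Now $\ell_i(\bar y_i)=g_i\cdot(y_i-\bar y_i)\le\omega_i\|y_i-\bar y_i\|_{M_i}$. As $\vartheta_i\le\eta$, it follows that

$$\mu_i\ge\mu_{i-1}+\Delta-\vartheta_i\ln\ell_i(\bar y_i)\ge\mu_{i-1}-\frac{\vartheta_i}{2}\ln(8R^2\eta\,\omega_i^2). \tag{4}$$

Adding $\vartheta_ig_ig_i^T$ to $M_i$ multiplies its determinant by $1+\vartheta_i\omega_i^2$. Moreover $\vartheta_i\omega_i^2\le1$, and $t\le\frac32\ln(1+t)$ on $[0,1]$. Bounding the final determinant by the trace gives

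$$\sum_{i\in J}\vartheta_i\omega_i^2\le\tfrac32\,m\ln(1+u).$$

Sum (4) over $J$ and use the concavity of the logarithm:

$$0\ge\mu_k\ge-(n_k-n_J)\ln R-\frac{n_J}{2}\ln\frac{12R^2\ln(1+u)}{u}.\qquad\square$$

**Theorem 6.1** *Let $n^*=800mR^2\ln R$ and $\bar n\ge\vartheta_0$. Suppose that $y_i$ is an $(n^*)^{-1/2}$-center whenever $n_{i-1}\ge\bar n$. Then every run of $k$ calls satisfies*

$$k\le n_k\le\max\{\Theta n^*,\ (\bar n+\Theta)(1+2\ln R)\}.$$

Proof. Suppose that $n_k$ exceeds both terms. Take $J=\{i\le k:n_{i-1}\ge\bar n\}$ and $\eta=n_k/n^*>\Theta$. By Lemma 4.1, the hypotheses of Lemma 6.1 hold. We have $n_k-n_J\le\bar n+\Theta$, and therefore

$$n_J>2(n_k-n_J)\ln R.$$

In particular $n_J\ge n_k/2$, so $u\ge u_0:=400R^2\ln R$. For $R\ge2$ we have $\ln(1+u_0)\le\ln(400R^3)\le12\ln R$. Since $u/\ln(1+u)$ is increasing, the logarithm on the left of (3) is at least $\ln(400/144)>1$. This contradicts (3). □

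Taking $\bar n=\vartheta_0$ gives the bound announced for a fixed tolerance. The proof uses only that the gap of $y_i$ is at most $n_{i-1}/n^*$, so it also covers that weaker stopping test.

## 7. An exponentially long run

We write $y=(v,z)$. The exact center will have $z=0$, and its $v$-part will follow a prescribed path. New cuts are placed at distance about one from it, through points displaced in $z$.

Ordinarily such cuts would soon make these points inadmissible. To prevent this, the path moves so that the slack of a cut grows like the square root of its age. Later the slack falls again, and the loss on the old cuts outweighs the gain on the young ones. This allows a small number of additional cuts to hold the center on the path.

Fix a sufficiently large integer $q$. Two more integers, first $N'$ and then $N$, will be chosen large in terms of $q$. Finally $m$ is taken large. Constants in $O(\cdot)$ are absolute, and those in $O_q(\cdot)$ depend only on $q$. Set

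$$L=\ln q,\quad r=\lceil3L^3\rceil,\quad p=\Big\lfloor\frac m{2r}\Big\rfloor,\quad T=\Big\lfloor\frac m5\Big\rfloor,\quad\alpha=\frac1{qL^2},\quad\varepsilon=\frac1{4L^3},\quad\delta=\frac{C_0L}{\sqrt{qp}},$$

where $C_0$ is a large absolute constant. Split the coordinates as

$$\mathbb R^m=V\oplus Z_0\oplus\dots\oplus Z_{r-1},\qquad\dim Z_\nu=p,$$

so that $\dim V\ge m/2$. The variable $v$ lies in $V$, and $z$ collects the other coordinates.

### 7.1 The path

The intended slack at age $a\in\mathbb Z$ is

$$\rho(a)=\begin{cases}1/L,&a<0,\\ \sqrt{1+a},&0\le a<3q,\\ \max\{\sqrt{3q}\,e^{-(a-3q)/q},\ 1/L\},&a\ge3q.\end{cases}$$

Put $U=q\ln(L\sqrt{3q})$ and $j_0=\lceil3q+U\rceil$. Then $\rho(a)=1/L$ for $a\ge j_0$.

**Lemma 7.1** *There are a number $S$ with $\sqrt q\le S=O(\sqrt{qL})$ and vectors $\xi_j,v_\tau\in V$, for $0\le j,\tau\le T$, such that*

$$|\xi_j|=1,\qquad\|\xi_j\|_\infty=O_q(m^{-1/2}),\qquad|v_\tau|=S,$$

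*and the functions $\phi_j(v)=1/L+\xi_j\cdot v$ satisfy $\phi_j(v_\tau)=\rho(\tau-j)$.*

Proof. Let $M=\lfloor m/4\rfloor>T+j_0$ and $f=\rho-1/L$. The $M$-periodic extension of $f|_{[0,M)}$ agrees with $f$ on $[-T,T]$. Expand it as $\sum_\omega\hat f_\omega e^{\mathrm i\omega a}$, where $\omega$ runs over the $M$ multiples of $2\pi/M$ in $[0,2\pi)$. Let $S=\sum_\omega|\hat f_\omega|\ge\max f\ge\sqrt q$.

Direct summation gives $\sum_af(a)^2=O(q^2)$ and $\sum_a(f(a+1)-f(a))^2=O(L)$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$S^2\le\Big(q^{-2}\sum_af(a)^2+\sum_a(f(a+1)-f(a))^2\Big)\cdot\frac1M\sum_\omega\frac1{q^{-2}+|1-e^{\mathrm i\omega}|^2}=O(L)\,O(q).$$

Identify $2M$ coordinates of $V$ with $\mathbb C^M$, and take

$$\xi_j=\Big(\sqrt{|\hat f_\omega|/S}\;e^{\mathrm i\omega j}\Big)_\omega,\qquad v_\tau=\Big(\sqrt{S/|\hat f_\omega|}\;\hat f_\omega e^{\mathrm i\omega\tau}\Big)_\omega,$$

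with entry zero where $\hat f_\omega=0$. The norms and the real inner products are as required. The bound on the entries follows from $|\hat f_\omega|=O_q(1/M)$. □

Let $N_j=\lceil Ne^{\alpha j}\rceil$. For large $N$ and $0\le a\le\tau$,

$$(1-1/L)e^{-\alpha a}N_\tau\le N_{\tau-a}\le\min\{1,2e^{-\alpha a}\}N_\tau,\qquad\sum_{j\le\tau}N_j\le3qL^2N_\tau. \tag{5}$$

For $j_0\le\tau\le T$, let $\mathcal E_\tau$ consist of the points $v_{\tau+1},\dots,v_T$ and the ball $\{v\in V:|v|\le\varepsilon\}$. Put $\mathcal C_\tau=\operatorname{conv}(\{v_\tau\}\cup\mathcal E_\tau)$. These sets decrease with $\tau$.

**Lemma 7.2** *Let $W_j=N_j$ for $0\le j<\tau$, and let $0\le W_\tau\le N_\tau$. The affine function*

$$G(v)=\sum_{j\le\tau}W_j\Big(1-\frac{\phi_j(v)}{\rho(\tau-j)}\Big)$$

*vanishes at $v_\tau$ and is at least $N_\tau$ on $\mathcal E_\tau$.*

Proof. On the ball, $\phi_j\le(1+1/(4L^2))/L$. By (5), the negative terms total at least $-\frac34qN_\tau$, while the ages $1\le\tau-j<3q$ contribute at least $2qN_\tau$.

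At $v_{\tau+d}$, the term of age $a$ is $W_{\tau-a}(1-\rho(a+d)/\rho(a))$. For $a<3q$,

$$\frac{\rho(a+d)}{\rho(a)}-1\le\min\Big\{\frac d{2(1+a)},\ \sqrt{\frac{3q}{1+a}}\Big\}.$$

So these ages contribute at least $-N_\tau\min\{d(L/2+2),\,6q\}$.

The terms with $a\ge3q$ are nonnegative and nondecreasing in $d$. Let $1\le d\le d_0:=\lceil20q/L\rceil$. There are at least $U-d$ ages with $3q\le a\le3q+U-d$. For each of them $\rho(a+d)/\rho(a)=e^{-d/q}$. Also $W_{\tau-a}\ge(1-O(1/L))N_\tau$, because $\alpha j_0=O(1/L)$. Their contribution is therefore at least

$$(1-O(1/L))\,N_\tau\frac{dU}{q}\ge N_\tau d\,\big(L/2+\ln L-O(1)\big)\ge N_\tau d\,(L/2+3).$$

This proves the claim for $d\le d_0$. For $d>d_0$, monotonicity gives $G(v_{\tau+d})\ge N_\tau(d_0L/2-6q)\ge N_\tau$. □

### 7.2 The instance and the run

By Kashin's theorem [10] (see [3, Lecture 4]), $\mathbb R^p$ has orthonormal bases $E,E'$ such that

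$$\sum_{c\in E}|c\cdot h|+\sum_{c\in E'}|c\cdot h|\ge c_0\sqrt p\,|h|\quad\text{for all }h,$$

with an absolute constant $c_0>0$. We use the dual form, as in [11]:

$$\Big\{\sum_c\zeta_c\,c\ :\ |\zeta_c|\le\delta/2\Big\}\supseteq B(0,c_0\delta\sqrt p/2), \tag{6}$$

where $c$ runs through both bases.

Identify each $Z_\nu$ with $\mathbb R^p$. Read the index $\nu$ modulo $r$, and let $\nu(j)=\lfloor j/q\rfloor$. A *quadruple of class $j$* consists of the four constraints

$$\phi_j(v)\pm b\cdot z\pm b'\cdot z\ge0,$$

where $b\in Z_{\nu(j)}$ and $b'\in Z_{\nu(j)+2}$ are unit vectors. A *packet* is a list of $p$ quadruples whose vectors $b$ form an orthonormal basis and whose vectors $b'$ form $E$ or $E'$. Class $j$ consists of $N_j$ packets, which use $E$ and $E'$ alternately.

Choose the bases of vectors $b$ one after another. Require each new basis to have all its inner products with $E$, $E'$ and the earlier bases at most $1/(4L)$ in absolute value. For a uniformly random unit vector, a given inner product violates this bound with probability at most $2e^{-p/(32L^2)}$ [3, Lemma 2.2]. There are $O_q(Ne^{\alpha T})$ bases, and $\alpha T\le p/(64L^2)$. A union bound shows that the choice is possible for large $m$.

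Let $\Gamma=B(0,\varepsilon)$. The starting set $\Omega_0$ is described by

* all packets of the classes $0,\dots,j_0-1$;
* the second order cone constraints $|v|\le2S$ and $|z|\le2S$;
* $N'$ copies of each constraint $\pm v^{(i)}\le2S$, where $v^{(i)}$ is a coordinate of $v$.

We use the standard barriers. Thus $\Omega_0\subseteq B(0,3S)$, and $\vartheta_0$ is at most $m$ times a constant depending on $q,N,N'$. Every quadruple holds strictly on $\Gamma$, since $\sqrt3\,\varepsilon<1/L$.

For $\tau=j_0,\dots,T$, the run adds the quadruples of class $\tau$ in order, each by the following two steps. During Step 1 the constraints are symmetric under $z\mapsto-z$, so the exact center has the form $(\hat v,0)$.

**Step 1.** While $\hat v\notin\mathcal C_\tau$, query the exact center. The oracle returns a central linear cut in $v$ that holds strictly on $\mathcal C_\tau$. We call it a *steering cut*.

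**Step 2.** Put $\phi=\phi_\tau(\hat v)$. Query $(\hat v,\phi b)$, and let the oracle return the two cuts $\phi_\tau(v)-b\cdot z\pm b'\cdot z\ge0$. Then query $(\hat v,-\phi b)$, and let it return the other two.

All cuts are central and hold strictly on $\Gamma$. Hence no query lies in $\Gamma$. The two cuts of a call have independent normals, as Section 5 requires.

**Lemma 7.3** *If $N$ is large in terms of $q$ and $N'$, then Step 1 always ends. At its end,*

$$\tfrac34\,\rho(\tau-j)\le\phi_j(\hat v)\le\tfrac54\,\rho(\tau-j)\qquad(0\le j\le\tau). \tag{7}$$

Proof. At any moment of Step 1, let $n_J$ be the number of steering cuts and $n'$ the total parameter of the other constraints. Then $n'\ge4pN\ge mN/r$. Fix $\sigma>0$. If $n_J\ge\sigma n'$, Lemma 6.1 applies with $\eta=1$ and $u\ge\sigma N/r$. Since $1+3S/\varepsilon=O_q(1)$, inequality (3) fails for large $N$. Hence $n_J<\sigma n'$ throughout, and Step 1 ends.

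Let $n''$ be the total parameter of the constraints outside the quadruples. By (5),

$$n'\le12qL^2pN_\tau+4+2mN',\qquad n''\le\sigma n'+4+2mN'.$$

Choose $\sigma$ small in terms of $q$, and then $N$ large, so that $n''\le pN_\tau/(2SL)$.

Let $pW_j$ be the current number of quadruples of class $j$. The point $(v_\tau,0)$ satisfies all constraints, because the sets $\mathcal C_\tau$ decrease. Apply (2) with $\delta=0$ to this point and the exact center. Dropping the nonnegative terms of the constraints outside the quadruples, we get

$$4p\sum_{j\le\tau}W_j\Big(\frac{\rho(\tau-j)}{\phi_j(\hat v)}-1\Big)\le n''.$$

Since $1-1/t\le t-1$, this gives $G(\hat v)\le n''/(4p)\le N_\tau/(8SL)$.

Write $\hat v=(1-\beta)v_\tau+\beta v'$ with $v'\in\operatorname{conv}\mathcal E_\tau$ and $0\le\beta\le1$. Lemma 7.2 yields $\beta\le1/(8SL)$. Thus $|\hat v-v_\tau|\le1/(4L)$, and (7) follows from $\rho\ge1/L$. □

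**Lemma 7.4** *If $N'$ is large in terms of $q$, both queries of Step 2 are $\delta$-centers.*

Proof. Let $(\hat v,z)$ be the query and let $\nu=\nu(\tau)$. Then $z\in Z_\nu$ and $|z|=\phi\in[3/4,5/4]$. Abbreviate $\phi_j(\hat v)$ to $\phi_j$. At the exact center, the inverse slacks are multipliers with zero residual, and each constraint of class $j$ has multiplier $1/\phi_j$. We modify these multipliers.

*Constraints whose slack is unchanged.* These keep their multipliers. They include all constraints in $v$ alone, the quadruples with neither vector in $Z_\nu$, and the completed quadruples of the current packet.

*Completed packets that involve $Z_\nu$.* In a quadruple of such a packet, let $c$ be the vector lying in $Z_\nu$, and put $t=c\cdot z/\phi_j$. The slacks are $\phi_j(1+t)$ and $\phi_j(1-t)$, twice each. The choice of bases and (7) give $|t|\le5/12$, so the slacks are positive. Over the packet, $\sum t^2=|z|^2/\phi_j^2\le3L^2$. Define $\kappa$ for the packet by

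$$\kappa^{-1}=\frac1p\sum\frac1{1-t^2},\qquad\text{so that }\ 1-4L^2/p\le\kappa\le1.$$

Give the constraints of slack $\phi_j(1\pm t)$ the multiplier

$$\frac1{\phi_j}\Big(\frac{\kappa}{1\pm t}\pm\zeta\Big),$$

where $\zeta\in[-\delta/2,\delta/2]$ may depend on the quadruple. The product of multiplier and slack differs from $1$ by at most $4L^2/p+3\delta/4$, which is at most $\delta$ for large $m$.

The multipliers of the packet still sum to $4p/\phi_j$, so the residual in $V$ is unchanged. The components along the other vector of each quadruple cancel. What remains is the vector

$$\frac4{\phi_j}\sum\Big(\zeta-\frac{\kappa t}{1-t^2}\Big)c\ \in Z_\nu. \tag{8}$$

When all $\zeta$ are zero, its norm is $O(\rho(\tau-j)^{-2})$, because the vectors $c$ are orthonormal.

A class $j$ involves $Z_\nu$ only if $\nu(\tau)-\nu(j)$ is congruent to $0$ or $2$ modulo $r$. Its age is then less than $3q$ or greater than $(r-1)q$. By (5), the vectors (8) with $\zeta=0$ have total norm

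$$O(N_\tau)\Big(\sum_{0\le a<3q}\frac1{1+a}+L^2\sum_{a>(r-1)q}e^{-\alpha a}\Big)=O(LN_\tau).$$

*The remaining constraints.* Give $|z|\le2S$ its inverse slack as multiplier. This contributes a vector of norm $O(1)$ in $Z_\nu$. At the second query there are also two new cuts of slack $2\phi$. With multipliers $1/(2\phi)$, they contribute $(\xi_\tau-b)/\phi$.

*Cancelling the residual.* The residual outside $V$ lies in $Z_\nu$ and has norm $O(LN_\tau)$. Consider the $q$ classes with $\nu(j)=\nu(\tau)-2$. Each has $\phi_j\le\frac54\sqrt{3q}$ and at least $N_\tau/5$ disjoint pairs of packets, with one packet of each pair using $E$ and the other $E'$. By (6) and (8), their parameters $\zeta$ can produce any vector of $Z_\nu$ whose norm is at most an absolute constant times

$$qN_\tau\cdot\frac{\delta\sqrt p}{\sqrt q}=C_0LN_\tau.$$

For large $C_0$, this cancels the residual in $Z_\nu$.

The residual in $V$ is $0$ or $\xi_\tau/\phi$, and its coordinates are $O_q(m^{-1/2})$. Cancel coordinate $i$ by changing equally the multipliers of the $N'$ copies of $v^{(i)}\le2S$. Each product of multiplier and slack changes by $O_q(m^{-1/2})/N'$. This is at most $\delta$ if $N'$ is large in terms of $q$. □

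**Theorem 7.1** *There is an absolute constant $C$ with the following property. For every sufficiently large $R$ there are $C_R$ and $m_R$ such that each dimension $m\ge m_R$ has an instance in which:*

* *$\Gamma=B(0,\varepsilon)$ and $\Omega_0\subseteq B(0,(R-1)\varepsilon)$;*
* *$\Omega_0$ is given by linear constraints and two second order cone constraints, with $\vartheta_0\le C_Rm$;*
* *the oracle returns one or two central linear cuts per call;*
* *some run has at least $\exp(m/R^2)$ calls, all made at $\delta$-centers with $\delta=C\ln^6R/(R\sqrt m)$.*

Proof. In the construction, $1+3S/\varepsilon\le C_1\sqrt q\,L^{7/2}$ for an absolute constant $C_1\ge3$. Take the largest $q$ for which the right side is at most $R$. Then $R=O(\sqrt q\,L^{7/2})$ and $L=O(\ln R)$. The tolerance of the construction is therefore

$$O\big(L^{5/2}/\sqrt{qm}\big)=O\big(\ln^6R/(R\sqrt m)\big).$$

The queries of Step 1 are exact centers, and Lemma 7.4 covers Step 2. No point is queried twice, since a query lies on its own cut and later queries are strictly feasible. So the answers extend to a fixed oracle for $\Gamma$. The number of calls is at least

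$$N_T\ge\exp\big(m/(6qL^2)\big)\ge\exp(m/R^2).\qquad\square$$

**Corollary 7.1** *Fix $\theta\in(0,1)$ and $\gamma\in(0,1/2]$, and require each $y_i$ to be a $\theta n_{i-1}^{-\gamma}$-center.*

*(a) Every run has $O\big(\Theta n^*+(\vartheta_0+(n^*)^{1/(2\gamma)})\ln R\big)$ calls.*

*(b) Suppose that $\gamma<1/2$, that $R$ is large, and that $m$ is large in terms of $R,\theta,\gamma$. Then the instance of Theorem 7.1 has a run whose number of calls is at least*

$$\frac14\Big(\frac{\theta R\sqrt m}{C\ln^6R}\Big)^{1/\gamma}.$$

Proof. For (a), take $\bar n=\max\{\vartheta_0,(n^*)^{1/(2\gamma)}\}$ in Theorem 6.1.

For (b), let $\delta$ be as in Theorem 7.1 and put $\hat n=(\theta/\delta)^{1/\gamma}$. For large $m$ we have $\vartheta_0\le\hat n/4$ and $\hat n\le\exp(m/R^2)$. Each call increases the barrier parameter by at most two. The first $\lceil\hat n/4\rceil$ calls of that run therefore have $n_{i-1}\le\hat n$, and so $\delta\le\theta n_{i-1}^{-\gamma}$. □

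## 8. A constant tolerance

The analysis in [4] permits $\theta=0.9$. We now keep this value and delete the factor $1/\sqrt n$ from (1).

**Theorem 8.1** *Let $m\ge4$, $\Omega_0=[-1,1]^m$ and $\Gamma=B(0,1/2)$. At $\hat y\notin\Gamma$, let the oracle return the cut $\hat y\cdot y\le|\hat y|^2$. There is an infinite run in which every query is a $0.9$-center.*

Proof. It suffices to treat $m=4$, since further coordinates can be held at zero. Put $\delta=0.9$. All queries will be unit vectors, so every constraint has the form $a\cdot y\le1$ with $|a|=1$. By separation, a strictly feasible $y$ is a $\delta$-center if and only if

$$\sum_a\frac{\delta|a\cdot h|+a\cdot h}{1-a\cdot y}\ge0\quad\text{for all unit vectors }h. \tag{9}$$

The function $\psi(t)=(\delta-t)/(1-t^2)$ decreases on $[0,1)$. Put $\psi(1)=-\infty$. A pair of constraints $\pm a$ contributes at least $2|a\cdot h|\,\psi(|a\cdot y|)$ to (9).

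Consider the four pairs from an orthonormal basis, and let $t$ be the largest of the numbers $|a\cdot y|$, where $|y|=1$. These pairs contribute at least $2\psi(t)$. If $t\le\delta$, this holds because $\sum|a\cdot h|\ge1$. If $t>\delta$, it holds because only one pair has a negative value of $\psi$, and $|a\cdot h|\le1$.

Let $w$ be uniform on the unit sphere of $\mathbb R^4$. Each coordinate has density $\frac2\pi\sqrt{1-t^2}$. The eight events $\pm w^{(l)}>1/\sqrt2$ are disjoint and have total probability $2-4/\pi$. Hence

$$\mathbb E\,\psi(\|w\|_\infty)\ge\Big(\frac4\pi-1\Big)\psi\Big(\frac1{\sqrt2}\Big)+\frac{16}\pi\int_{1/\sqrt2}^1\frac{\delta-t}{\sqrt{1-t^2}}\,dt=\Big(\frac4\pi-1\Big)(1.8-\sqrt2)+3.6-\frac{8\sqrt2}\pi>0.1.$$

Identify $\mathbb R^4$ with the quaternions. A unit quaternion $w$ gives the orthonormal basis $w,\mathbf iw,\mathbf jw,\mathbf kw$. The cube corresponds to $w_0=1$. By the last display, we can choose unit quaternions $w_1,w_2,\dots$ successively so that

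$$\sum_{l<k}\psi(\|w_k\bar w_l\|_\infty)\ge0.1\,k.$$

At stage $k$, query $w_k,-w_k,\mathbf iw_k,-\mathbf iw_k,\dots,-\mathbf kw_k$ in this order. Left multiplication by $\mathbf i$, $\mathbf j$ or $\mathbf k$ permutes coordinates up to sign. So for each of these queries, the value of $t$ for the basis of $w_l$ is $\|w_k\bar w_l\|_\infty$. This value is less than $1$, so the query is strictly feasible.

The earlier bases contribute at least $0.2k$ to (9). Completed pairs of the current basis contribute nonnegative amounts. An unpaired constraint has $a=-y$ and contributes at least $-0.05$. Thus (9) holds at every query. □

In dimension three the corresponding average of inverse slacks diverges. The next proof shows that no other shape and no conic cut can avoid this.

**Theorem 8.2** *Let $m\le3$, $\delta<1$ and $\Theta<\infty$. Under the assumptions of Section 5, every run whose queries are $\delta$-centers is finite.*

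Proof. Suppose that a run is infinite. Constants below may depend on the instance and on $\delta$. By (2) with $y'=0$ and Lemma 5.1, $\sum_{1\le i<j}1/\ell_i(y_j)=O(j)$. Therefore

$$\Sigma_k:=\sum_{k<i<j\le2k}\frac1{\ell_i(y_j)}=O(k^2). \tag{10}$$

Let $d_k$ be the Hausdorff distance from $\Omega_k$ to $\bigcap_i\Omega_i$. By compactness, $d_k\to0$. Each $\ell_j$ is nonnegative on the intersection, so $\ell_j(y_i)\ge-d_k/\varepsilon$ for $i>k$.

Put $r_i=|y_i+g_i|$ and $u_i=(y_i+g_i)/r_i$. Since $g_i\cdot y_i=1$, we have $2\le r_i\le D+1/\varepsilon$. The inequality $|a+b|^2\ge4\,a\cdot b$ gives

$$|u_i-u_j|^2\ge4\Big(\frac{y_i}{r_i}-\frac{y_j}{r_j}\Big)\cdot\Big(\frac{g_i}{r_i}-\frac{g_j}{r_j}\Big)=4\Big(\frac1{r_i}-\frac1{r_j}\Big)^2+\frac{4(\ell_i(y_j)+\ell_j(y_i))}{r_ir_j}.$$

Thus $\ell_i(y_j)\le C_2(|u_i-u_j|^2+d_k)$ for $k<i<j$, with a constant $C_2$.

Because $m\le3$, for $0<t\le1$ the unit sphere can be partitioned into at most $C_3/t$ sets of diameter at most $\sqrt t$. Let $t_k=\max\{d_k,2C_3/k\}$. For $t_k\le t\le1$, the Cauchy–Schwarz inequality shows that at least

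$$\frac{k^2t}{2C_3}-\frac k2\ge\frac{k^2t}{4C_3}$$

of the pairs in (10) have $u_i$ and $u_j$ in the same set. Each such pair satisfies $\ell_i(y_j)\le2C_2t$. Using $1/\ell=\int_\ell^\infty s^{-2}\,ds$, we obtain

$$\Sigma_k\ge\frac{k^2}{8C_2C_3}\ln\frac1{t_k}.$$

Since $t_k\to0$, this contradicts (10). □

## 9. Conclusions and future work

For a fixed large $R$ and growing $m$, the centering tolerance that separates linear from exponential worst case complexity is $1/(R\sqrt m)$, up to powers of $\ln R$. The upper bound holds for all self-scaled cuts under a weak test on the barrier value. The lower bound needs only linear cuts and satisfies the operator norm test of [4]. In this setting the factor $1/\sqrt n$ in that test cannot be replaced by a more slowly decaying power without increasing the order of the number of calls.

Several questions remain. The two thresholds differ by a factor of order $\ln^{13/2}R$, and we have not tried to minimize it. We do not know whether the exponential example can be started from the box of [4] with the same value of $R$. It would also be useful to know whether a specific recentering scheme, stopped as soon as a wide test is passed, avoids the runs constructed here.
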